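# A Lower Bound on the Partition Function of Graphical Models with Log-Concave Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bethe partition function $Z_{\mathrm B}$ of an attractive continuous graphical model is at most the true partition function $Z$. Without attraction, $Z_{\mathrm B}$ can be infinite even for a Gaussian distribution. We determine, up to the constant in the exponent, how much of the lower bound survives when attraction is replaced by log-concavity of each potential. For any such model with $n$ real variables whose factor graph has cycle rank $r$, we prove that
$$Z_{\mathrm B}\le \min\{(2e^2)^n,\ (8\pi/e)^{r/2}\}\,Z .$$
The first bound is independent of the number, size and strength of the factors. If the potentials are also even, the factor improves to $\min\{e^{2n},2^r\}$. We give examples showing that $2^r$ is attained and that no bound $C^n$ holds with $C<\sqrt e$.

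## 1 INTRODUCTION

The Bethe approximation is the variational principle behind loopy belief propagation (BP). In general its value can lie far above or far below the true partition function. For a few families it is known to be a lower bound. These include discrete log-supermodular, or attractive, models (Ruozzi, 2012) and binary models built from real stable polynomials (Straszak and Vishnoi, 2017). Ruozzi (2017) carried the attractive case over to continuous variables by showing that every $M$-cover $H$ of an attractive model $G$ satisfies $Z(H)\le Z(G)^M$.

For continuous variables, the other natural structural assumption is log-concavity. Ruozzi (2017) points out that the Bethe approximation can behave badly under it: a Gaussian model that is not walk-summable (Malioutov et al., 2006) has non-normalizable covers (Ruozzi and Tatikonda, 2013) and an unbounded Bethe free energy (Cseke and Heskes, 2011). In those examples the joint distribution is log-concave, but the individual potentials are not. This leaves open the case in which every potential is log-concave. It includes generalized linear models with log-concave likelihoods and priors, and volumes of polytopes with one factor per inequality. For walk-summable Gaussian models, Johnson et al. (2009) express the error of BP as a product over closed walks. We know of no earlier bound for general log-concave potentials.

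In this work, we show that the lower bound holds for all such models after a loss of less than $2.7$ nats per variable, or less than $1.12$ nats per independent cycle. For even potentials the loss is at most $\log 2$ per cycle, which is optimal. Our examples show that the worst case of $\log(Z_{\mathrm B}/Z)$ is of order $\min\{n,r\}$. The argument for attractive models cannot be adapted, because a cover of a normalizable model in this class may have an infinite partition function. We instead combine covers of large girth, Prékopa's theorem, and a correlation inequality for product measures. The optimal constant per variable remains open, and we discuss it at the end.

## 2 PREREQUISITES

Let $G=(V,\mathcal A)$ be a factor graph with $|V|=n$ variables, each taking values in $\mathbb R$. A graphical model on $G$ is a product
$$f(x)=\prod_{\alpha\in\mathcal A}f_\alpha(x_\alpha),\qquad f_\alpha=e^{-\phi_\alpha},$$
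with partition function $Z=\int f\,dx\in[0,\infty]$. Unary potentials are treated as factors of size one. The *cycle rank* $r$ is the number of edges of the bipartite factor graph that lie outside a spanning forest. We write $h$ for differential entropy and $D$ for relative entropy.

### 2.1 The Bethe Free Energy

Let $\mathcal M_L$ be the set of collections $\tau=(\tau_i,\tau_\alpha)$ of probability densities such that $\tau_\alpha$ has marginal $\tau_i$ for each $i\in\alpha$, and each $\tau_i$ has finite entropy and finite second moment. With $I(\tau_\alpha)=D(\tau_\alpha\|\prod_{i\in\alpha}\tau_i)$, define
$$-F_{\mathrm B}(\tau)=\sum_{i\in V}h(\tau_i)-\sum_{\alpha\in\mathcal A}\big(\mathbb E_{\tau_\alpha}\phi_\alpha+I(\tau_\alpha)\big),\qquad Z_{\mathrm B}=\sup_{\tau\in\mathcal M_L}e^{-F_{\mathrm B}(\tau)} .$$
Applying the Gibbs variational principle to each factor, with $\mu=\prod_i\tau_i$, gives
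$$-F_{\mathrm B}(\tau)\le h(\mu)+\sum_{\alpha}\log\int f_\alpha\,d\mu. \tag{1}$$

### 2.2 Graph Covers

An $M$-cover $H$ of $G$ is a factor graph with an $M$-to-one map onto $G$ that preserves node types and is bijective on the neighborhood of every node. Each factor of $H$ carries the potential of its image, and $f^H$ denotes the resulting product. The preimage of a node is its *fiber*.

A connected $G$ has a universal cover $T$, which is a tree. Its deck group $\Gamma$ is free of rank $r$ and acts freely and transitively on the lifts of each node and each edge.

### 2.3 Log-concavity

A model is *log-concave decomposable* if every $\phi_\alpha$ is a lower semicontinuous convex function with values in $(-\infty,\infty]$. Hard convex constraints are allowed. The model is *even* if $\phi_\alpha(-x)=\phi_\alpha(x)$ for all $\alpha$.

We use the following known facts.

* **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
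* **(F2)** If $A$ and $B$, possibly dependent, have the same log-concave density $p$, then $h(\frac{A+B}2)\le-\mathbb E\log p(\frac{A+B}2)\le h(p)$ (Cover and Zhang, 1994).
* **(F3)** A log-concave density on $\mathbb R$ with variance $\sigma^2$ has entropy at least $1+\log\sigma$ (Melbourne et al., 2023).
* **(F4)** If $\Omega$ is a probability density such that $-\log\Omega(x)-|x|^2$ is convex, then $W_2^2(\nu,\Omega)\le D(\nu\|\Omega)$ for all $\nu$, where $W_2$ is the quadratic Wasserstein distance (Talagrand, 1996; Cordero-Erausquin, 2002).

The next consequence of (F1) will be applied three times.

**Lemma 2.1.** *Let $g(x,y)$ be log-concave, and integrable in $x$ for each $y$. If $\mathbb E|Y|$, $\mathbb E\log g(X,Y)$ and $h(X\mid Y)$ are finite, then*
$$\log\int g(x,\mathbb EY)\,dx\ \ge\ \mathbb E\log g(X,Y)+h(X\mid Y).$$

*Proof.* The function $\Psi(y)=\log\int g(x,y)\,dx$ is concave by (F1), so $\Psi(\mathbb EY)\ge\mathbb E\Psi(Y)$. Bound $\Psi(y)$ from below by the Gibbs variational principle, using the law of $X$ given $Y=y$. □

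## 3 THE LOG-CONCAVE CASE

Call a model *regular* if, for some $\epsilon>0$,
$$f(x)=\prod_{i}e^{-\epsilon x_i^2/2}\prod_\alpha e^{-\phi_\alpha(x_\alpha)},$$
where each $\phi_\alpha$ is convex with a bounded, Lipschitz gradient. We work with regular models first and remove this restriction in Section 3.3.

### 3.1 Graph Covers and $Z_{\mathrm B}$

The Bethe free energy is not convex in general, so it is not evident that its optimum inherits log-concavity from the potentials. We need this property together with a cover formula in the spirit of Vontobel (2013).

**Theorem 3.1.** *For each connected $G$ there is a sequence of $M_k$-covers $H_k$ such that every regular model on $G$ has the following properties.*

1. *$Z_{\mathrm B}$ is attained at some $\tau$ whose components are all log-concave. They are even if the model is even.*
2. *The mean of the distribution $f^{H_k}/Z(H_k)$ is constant on each fiber. Its value on the fiber of $i$ tends to the mean of $\tau_i$.*
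3. *$Z(H_k)^{1/M_k}\to Z_{\mathrm B}$.*

The proof is in Appendix A. It adapts the coupling argument that Funaki and Spohn (1997) used for convex gradient models. Lacker and Zhou (2023) study related uniqueness questions on regular trees.

Since Theorem 3.1 expresses $Z_{\mathrm B}$ through ordinary integrals, inequalities from convex geometry transfer to it. We use this to symmetrize a model.

**Corollary 3.2.** *Let $f$ be a regular model on a connected $G$, and let $b$ be the vector of means of the $\tau_i$ in Theorem 3.1. Define $\bar f(x)=\sqrt{f(b+x)f(b-x)}$, potential by potential. Then $\bar f$ is a constant times an even regular model on $G$, and*
$$Z(\bar f)\le Z(f),\qquad Z_{\mathrm B}(\bar f)\ge2^{-n}Z_{\mathrm B}(f).$$

*Proof.* The first inequality is Cauchy–Schwarz. For the second, we use a functional form of an inequality of Milman and Pajor (2000): a log-concave probability density $p$ on $\mathbb R^d$ with mean $c$ satisfies
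$$\int\sqrt{p(c+x)p(c-x)}\,dx\ge2^{-d}. \tag{2}$$
To see this, take $A,B\sim p$ independent, and set $X=(A-B)/2$, $Y=(A+B)/2$ and $g(x,y)=\sqrt{p(y+x)p(y-x)}$. Then $\mathbb E\log g(X,Y)=-h(p)$. By (F2),
$$h(X\mid Y)=2h(p)-d\log2-h(Y)\ge h(p)-d\log 2,$$
so Lemma 2.1 gives (2).

Apply (2) to $f^{H_k}/Z(H_k)$. By part 2 of Theorem 3.1 and the boundedness of $\nabla\phi_\alpha$, replacing its mean by the lift of $b$ changes the logarithm of the integrand by $o(M_k)$, uniformly in $x$. Hence
$$\int \bar f^{H_k}\ge 2^{-nM_k}e^{-o(M_k)}\int f^{H_k}.$$
Take $M_k$-th roots and apply part 3 to both models. □

### 3.2 Correlation Inequalities

To use (1), we must compare the integral of a product of potentials with the product of their $\mu$-averages. For Gaussian $\mu$, this is done by the Gaussian correlation inequality (Royen, 2014), which extends to Gaussian mixtures (Eskenazis et al., 2018). It fails for the uniform distribution on a square, and our $\tau_i$ can be arbitrary log-concave densities.

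An exponential loss in $n$ is acceptable for our purposes, as in the two-set inequality of Schechtman et al. (1998). However, the loss must not grow with the number of functions.

**Theorem 3.3.** *Let $\mu$ be a product of $n$ even log-concave probability densities on $\mathbb R$. For any number $N$ of even log-concave functions $g_1,\dots,g_N:\mathbb R^n\to[0,\infty)$,*
$$\int\prod_{a=1}^Ng_a\,dx\ \ge\ e^{h(\mu)-2n}\prod_{a=1}^N\int g_a\,d\mu .$$

The proof is in Appendix B. We draw one random point and, separately for each $a$, describe a shift that moves it to where $g_a$ is large. The information in this description, plus the remaining energy, is at most $-\log\int g_a\,d\mu$. Lemma 2.1 then removes all of the shifts at once. For Gaussian measures, links between small ball probabilities and coding go back at least to Dereich et al. (2003).

### 3.3 Putting It All Together

**Theorem 3.4.** *Every log-concave decomposable model with $n$ variables and cycle rank $r$ satisfies*
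$$Z_{\mathrm B}\le\min\{(2e^2)^n,\ (8\pi/e)^{r/2}\}\,Z .$$
*If the model is even, then $Z_{\mathrm B}\le\min\{e^{2n},\,2^r\}\,Z$.*

*Proof.* Suppose first that the model is regular. Both partition functions multiply over connected components, while $n$ and $r$ add, so we may assume that $G$ is connected. Let $\tau$ be given by Theorem 3.1.

*The bounds in $n$.* If the model is even, then (1) and Theorem 3.3, applied to all potentials including the Gaussian ones, give $Z_{\mathrm B}\le e^{2n}Z$. In general, Corollary 3.2 gives
$$Z_{\mathrm B}(f)\le 2^nZ_{\mathrm B}(\bar f)\le2^ne^{2n}Z(\bar f)\le(2e^2)^nZ(f).$$

*The bounds in $r$.* Fix a spanning tree of the factor graph. For each of the $r$ remaining edges $s=(i_s,\alpha_s)$, detach $\alpha_s$ from $i_s$ and attach it to a new leaf variable $x'_s$. The resulting factor graph is a tree. It therefore carries a Markov distribution $(X,X')$ with factor marginals $\tau_\alpha$, whose entropy is
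$$h(X,X')=\sum_i h(\tau_i)+\sum_s h(\tau_{i_s})-\sum_\alpha I(\tau_\alpha).$$

Let $g(x,y)$ be the product of the potentials on this tree, evaluated at $x'_s=x_{i_s}+y_s$. Then $g$ is log-concave and $g(x,0)=f(x)$. Put $Y_s=X'_s-X_{i_s}$. Local consistency gives $\mathbb EY=0$, and
$$h(X\mid Y)=h(X,X')-h(Y)\ge h(X,X')-\sum_sh(Y_s).$$
Lemma 2.1 now yields
$$\log Z\ge-F_{\mathrm B}(\tau)-\sum_s\big(h(Y_s)-h(\tau_{i_s})\big).$$

If the model is even, then $X'_s$ and $-X_{i_s}$ both have density $\tau_{i_s}$. By (F2), each summand is at most $\log2$. In general, $\operatorname{Var}Y_s\le4\sigma^2$, where $\sigma^2$ is the variance of $\tau_{i_s}$. By the Gaussian maximum entropy bound and (F3), each summand is at most
$$\tfrac12\log(8\pi e\sigma^2)-1-\log\sigma=\tfrac12\log(8\pi/e).$$

*General models.* We may assume that no $\phi_\alpha$ is identically $+\infty$. With $\phi_\alpha^*$ the convex conjugate, put
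$$\phi_\alpha^k(x)=\sup_{|p|\le k}\Big(\langle p,x\rangle-\phi_\alpha^*(p)-\frac{|p|^2}{2k}\Big). \tag{3}$$
For large $k$, this is a finite convex function with bounded, Lipschitz gradient. It increases to $\phi_\alpha$ as $k\to\infty$, and it is even if $\phi_\alpha$ is.

Let $Z^{k,\epsilon}$ be the partition function of the regular model built from the $\phi^k_\alpha$ and $\epsilon$. Adding unary factors changes neither $n$ nor $r$. If $C$ is the factor in the statement, then every $\tau\in\mathcal M_L$ satisfies
$$-F_{\mathrm B}(\tau)\le\log\big(CZ^{k,\epsilon}\big)+\frac\epsilon2\sum_i\mathbb E_{\tau_i}x_i^2 .$$
By dominated convergence, $\lim_kZ^{k,\epsilon}\le Z$. Let $k\to\infty$ and then $\epsilon\to0$. □

Gaussian examples show how little room is left.

**Theorem 3.5.** *There are even, log-concave decomposable models with $0<Z<\infty$ of the following kinds.*

1. *For each $r\ge1$, a pairwise model with $3r$ variables and cycle rank $r$ for which $Z_{\mathrm B}=2^rZ$.*
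2. *For each $k\ge2$, a model with $n=2^k$ variables for which $Z_{\mathrm B}\ge\big(\tfrac{k}{k-1}\big)^{(k-1)n/2}Z$.*

*Consequently, $2^r$ is optimal for even models, and no bound $Z_{\mathrm B}\le C^nZ$ holds with $C<\sqrt e$.*

*Proof.* For part 1, put $\phi_{ij}=\frac12(x_i+x_j)^2$ on the edges of a triangle. The three linear forms have determinant $2$, so $Z=\frac12(2\pi)^{3/2}$. Take centered Gaussian $\tau_{ij}$ with marginal variances $v>1/4$ and $\operatorname{Var}(x_i+x_j)=1$. The conditional variances equal $1-\frac1{4v}$, so
$$e^{-F_{\mathrm B}(\tau)}=\Big(2\pi\big(1-\tfrac1{4v}\big)\Big)^{3/2}\longrightarrow 2Z\qquad(v\to\infty).$$
Take $r$ disjoint triangles. Equality follows from Theorem 3.4.

For part 2, use the signed hypercube matrices of Huang (2019),
$$S_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad S_k=\begin{pmatrix}S_{k-1}&I\\I&-S_{k-1}\end{pmatrix}.$$
The matrix $S_k/\sqrt k$ is orthogonal, and each row and column has $k$ nonzero entries, all equal to $\pm k^{-1/2}$. For each row $w$, create a factor on the support of $w$ with $\phi=\frac12\langle w,x\rangle^2$. Then $Z=(2\pi)^{n/2}$.

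Give this factor the centered Gaussian pseudomarginal with covariance $ww^{\mathsf T}+t(I_k-ww^{\mathsf T})$. Every coordinate has variance $v=(1+(k-1)t)/k$, so these pseudomarginals are consistent. Each variable lies in $k$ factors, and therefore
$$\begin{aligned}-F_{\mathrm B}(\tau)&=-\frac n2+n\Big(\frac k2\log 2\pi e+\frac{k-1}2\log t\Big)-\frac{n(k-1)}2\log2\pi ev\\&=\log Z+\frac{n(k-1)}2\log\frac tv .\end{aligned}$$
Let $t\to\infty$. Finally, $(k/(k-1))^{(k-1)/2}\to\sqrt e$ as $k\to\infty$. □

Part 1, padded with independent Gaussian variables, combines with Theorem 3.4 to give the following.

**Corollary 3.6.** *Among log-concave decomposable models with $0<Z<\infty$, $n\ge3$ variables and cycle rank at most $r$, the supremum of $\log(Z_{\mathrm B}/Z)$ is $\Theta(\min\{n,r\})$.*

## 4 DISCUSSION

First, both continuity and decomposability are needed. On a triangle with $x_i\in\{0,1\}$, the convex constraints $x_i+x_j=1$ give $Z=0$ and $Z_{\mathrm B}=1$. The non-walk-summable Gaussian models of Section 1 have a log-concave joint density and $Z_{\mathrm B}=\infty$.

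Second, the inequality $Z(H)\le Z(G)^M$ has no approximate version in this class. The triangle of Theorem 3.5 is covered by a hexagon. On the hexagon, the energy is constant along the alternating vector, so $Z(H)=\infty$.

Third, there is no reverse inequality, even for models that are also attractive. On a triangle, take $\phi_{ij}=\frac12(x_i-x_j)^2$ and unary terms $\epsilon x_i^2/2$. Then $Z\to\infty$ as $\epsilon\to0$. The Bethe entropy is $\sum_ih(X_{i+1}\mid X_i)\le\sum_i h(X_{i+1}-X_i)$, which gives $Z_{\mathrm B}\le(2\pi)^{3/2}$.

Fourth, $\sqrt e$ is the exact constant when the model is even and the $\tau_i$ are restricted to centered Gaussians. In that case (1) and Royen's inequality give
$$e^{-F_{\mathrm B}(\tau)}\le e^{h(\mu)}\int f\,d\mu\le e^{h(\mu)}\mu(0)\,Z=e^{n/2}Z,$$
and part 2 of Theorem 3.5 uses only such pseudomarginals.

Two constants remain undetermined. For unrestricted pseudomarginals, the best constant per variable lies between $\sqrt e$ and $2e^2$. For models that are not even, the best constant per cycle lies between $2$ and $\sqrt{8\pi/e}<3.05$. We conjecture that the lower value is correct in both cases.

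## A PROOF OF THEOREM 3.1

Let $\gamma=N(0,1/\epsilon)$. We divide each Gaussian potential by its integral, which rescales $Z_{\mathrm B}$ and $Z(H_k)^{1/M_k}$ by the same constant. Then
$$-F_{\mathrm B}(\tau)=-\sum_iD(\tau_i\|\gamma)-\sum_\alpha\big(\mathbb E_{\tau_\alpha}\phi_\alpha+I(\tau_\alpha)\big).$$
Below, $K$ denotes constants that depend only on the model.

**Step 1: the optimum is attained at a BP fixed point.** Let $q_l$ round to the nearest point of $\{j/l: j\in\mathbb Z,\ |j|\le l^2\}$, and let $\gamma_l$ be the image of $\gamma$ under $q_l$. Consider the discrete model on this grid with unary weights $\gamma_l$ and factors $e^{-\phi_\alpha}$. Rounding any $\tau\in\mathcal M_L$ preserves consistency and does not increase the relative entropies. The energies converge as $l\to\infty$. Hence the discrete Bethe optima have limit inferior at least $\log Z_{\mathrm B}$.

For a finite model with positive potentials, the Bethe optimum is attained at a BP fixed point (Yedidia et al., 2005). So there are positive messages satisfying
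$$m_{\alpha i}(x_i)\propto\int e^{-\phi_\alpha(x_\alpha)}\prod_{j\in\alpha\setminus i}\Big[\prod_{\beta\ni j,\,\beta\ne\alpha}m_{\beta j}(x_j)\Big]\gamma_l(dx_j), \tag{4}$$
whose beliefs
$$\tau_i=\frac{1}{z_i}\,\gamma_l\prod_{\beta\ni i}m_{\beta i},\qquad \tau_\alpha=\frac{1}{z_\alpha}\,e^{-\phi_\alpha}\prod_{j\in\alpha}\Big[\gamma_l\prod_{\beta\ni j,\,\beta\neq\alpha}m_{\beta j}\Big]$$
are optimal. Substitution shows that their value is $\sum_\alpha\log z_\alpha+\sum_i(1-d_i)\log z_i$, where $d_i$ is the number of factors $\alpha\ni i$.

The right side of (4) extends $m_{\alpha i}$ to $\mathbb R$, and its logarithm is $K$-Lipschitz. Normalize $m_{\alpha i}(0)=1$. By Arzelà–Ascoli, the messages converge locally uniformly along a subsequence. They are bounded by $e^{K|x|}$, so dominated convergence applies to (4) and to the normalizers $z_i,z_\alpha$. The limiting messages solve (4) with $\gamma$ in place of $\gamma_l$. Their beliefs $\tau$ belong to $\mathcal M_L$, and the same substitution shows that $-F_{\mathrm B}(\tau)$ is the limit of the discrete values. Thus $\tau$ attains $Z_{\mathrm B}$, which is finite.

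**Step 2: a Gibbs measure on the universal cover.** Call a law on configurations of $T$ *Gibbs* if, for every finite set $\Lambda$ of variable nodes, the conditional law of $x_\Lambda$ given the other variables is proportional to
$$\prod_{a\cap\Lambda\ne\emptyset}e^{-\phi_a(x_a)}\prod_{v\in\Lambda}\gamma(dx_v).$$
Let $S$ be a finite subtree of $T$ that contains all neighbors of its factor nodes. Give $S$ the law proportional to
$$\prod_{a\in S}e^{-\phi_a(x_a)}\prod_{v\in S}\Big[\gamma(dx_v)\prod_{a\ni v,\,a\notin S}m_{av}(x_v)\Big].$$
By (4), these laws are consistent. They define a $\Gamma$-invariant Gibbs measure $P$ whose local marginals are $\tau$.

**Step 3: uniqueness.** We show that any $\Gamma$-invariant Gibbs measure $P'$ with finite second moments equals $P$. Put $g_v(x)=\sum_{a\ni v}\partial_v\phi_a(x_a)$ and consider
$$dX_v=-\big(\epsilon X_v+g_v(X)\big)dt+\sqrt2\,dB_v,$$
with independent Brownian motions $B_v$. The $g_v$ are local, uniformly bounded and uniformly Lipschitz. Construct the solution by Picard iteration, starting from the Ornstein–Uhlenbeck solution for $g=0$. Up to time $t$, consecutive iterates differ at every $v$ by at most $(Kt)^{j+1}/(j+1)!$. The $j$-th iterate at $v$ uses only data within distance $2j$ of $v$.

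The same estimates hold if the coordinates outside a finite set $\Lambda$ are frozen. The frozen dynamics therefore converges coordinatewise to the full dynamics as $\Lambda\uparrow T$. It is a finite-dimensional Langevin diffusion for the conditional law in Step 2, so it preserves every Gibbs measure. Hence the full dynamics does too.

Start $X$ from $P$ and, independently, $X'$ from $P'$, and drive both by the same Brownian motions. Their joint law is $\Gamma$-invariant. Choose one lift of each variable and each factor of $G$, and let $\delta(t)=\sum_v\mathbb E(X_v-X'_v)^2$, summed over the chosen variables. The quantity
$$\mathbb E\big[(X_v-X'_v)\big(\partial_v\phi_a(X_a)-\partial_v\phi_a(X'_a)\big)\big]$$
depends only on the image in $G$ of the edge $(v,a)$. We may therefore regroup the terms of $\delta'$ by the chosen factors:
$$\delta'=-2\epsilon\delta-2\sum_a\mathbb E\big\langle X_a-X'_a,\ \nabla\phi_a(X_a)-\nabla\phi_a(X'_a)\big\rangle\le-2\epsilon\delta .$$
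The inequality is the convexity of $\phi_a$. Thus $X_v-X'_v\to0$ in $L^2$ for every $v$, while the laws of $X$ and $X'$ remain $P$ and $P'$. Hence $P=P'$.

**Step 4: finite covers.** Free groups are residually finite, so $\Gamma$ has a decreasing sequence of finite-index normal subgroups $\Gamma_k$ with trivial intersection. Let $H_k=T/\Gamma_k$. The group $\Gamma/\Gamma_k$ acts transitively on each fiber of $H_k$, and each finite subtree of $T$ embeds in $H_k$ for all large $k$.

Let $\pi_k=f^{H_k}/Z(H_k)$, and let $P_k$ be its lift to $T$, which is $\Gamma$-invariant. Integration by parts gives $\mathbb E_{\pi_k}[x_v(\epsilon x_v+g_v)]=1$, so the second moments are bounded uniformly in $k$. In particular, $(P_k)$ is tight.

Fix finite sets $\Lambda\subset\Lambda'$, where $\Lambda'$ contains every variable that shares a factor with $\Lambda$. For large $k$, the conditional law under $P_k$ of $x_\Lambda$ given $x_{\Lambda'\setminus\Lambda}$ is the one in Step 2. This law depends continuously on the conditioning values, so every limit point of $(P_k)$ is Gibbs. By Step 3, $P_k\to P$.

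The local marginals of $\pi_k$ thus converge weakly to $\tau$. They are log-concave by (F1), and even if the model is even. Both properties pass to weak limits, which proves part 1. Transitivity on fibers and the moment bound prove part 2.

**Step 5: the free energy.** Replace each $\phi_\alpha$ by $\theta\phi_\alpha$ for $\theta\in[0,1]$, and let $\tau^\theta$ be the resulting optimizer. Put $L_k(\theta)=M_k^{-1}\log Z_\theta(H_k)$ and $L(\theta)=\log Z_{{\mathrm B},\theta}$. Both vanish at $\theta=0$. By Step 4 and the linear growth of $\phi_\alpha$,
$$L_k'(\theta)\to-\sum_\alpha\mathbb E_{\tau^\theta_\alpha}\phi_\alpha,$$
and $L_k'$ is bounded uniformly in $k$ and $\theta$.

The function $L$ is a supremum of affine functions of $\theta$. It is finite for all real $\theta$, because Step 1 did not use convexity. It is therefore absolutely continuous on $[0,1]$, and its derivative almost everywhere is the slope of the optimal affine function, namely $-\sum_\alpha\mathbb E_{\tau^\theta_\alpha}\phi_\alpha$. Integrating gives $L_k(1)\to L(1)$, which is part 3. □

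## B PROOF OF THEOREM 3.3

Let $\omega(x)=\frac2\pi\cos^2x$ on $[-\frac\pi2,\frac\pi2]$, and let $\Omega=\omega^{\otimes n}$, supported on $Q=[-\frac\pi2,\frac\pi2]^n$. Direct integration gives $h(\omega)=\log(2\pi/e)$. Since $-(\log\omega)''=2\sec^2x\ge2$, (F4) applies to $\Omega$.

For even log-concave densities on $\mathbb R$, say that $\rho'$ is *more peaked* than $\rho$ if it gives every interval $[-x,x]$ at least as much mass. Replacing the factors of a product measure by more peaked ones does not decrease the integral of an even log-concave function (Kanter, 1977). Indeed, replace one factor at a time. By (F1), integrating out the other coordinates leaves an even unimodal function of the remaining one.

**Lemma B.1.** *If $\rho$ is an even log-concave density with $h(\rho)=\log(\pi e/2)$, then $\omega$ is more peaked than $\rho$.*

*Proof.* Let $R(x)$ be the $\rho$-mass of $[-x,x]$, and put $\lambda(q)=2\rho(R^{-1}(q))$. The function $\lambda$ is positive and concave on $(0,1)$, because $\lambda'=(\log\rho)'\circ R^{-1}$ is nonincreasing. Also
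$$-\int_0^1\log\lambda=h(\rho)-\log2=\log(\pi e/4).$$
For $p,q\in(0,1)$, concavity gives $\lambda(q)\ge\frac{1-q}{1-pq}\lambda(pq)$. Using Jensen's inequality twice,
$$R^{-1}(p)=p\int_0^1\frac{dq}{\lambda(pq)}\ge p\cdot\frac{\pi e}4\exp\int_0^1\log\frac{1-q}{1-pq}\,dq\ge\frac\pi2\cdot\frac p{2-p}.$$
Hence $R(\pi z/2)\le 2z/(1+z)$ for $z\in[0,1]$. The $\omega$-mass of the same interval is
$$z+\tfrac1\pi\sin\pi z\ \ge\ z+z(1-z)\ \ge\ \frac{2z}{1+z}. \qquad\square$$

**Lemma B.2.** *If $g$ is even and log-concave and $\|u\|_\infty\le\pi/3$, then*
$$\int g(y+u)\,\Omega(y)\,dy\ge e^{-4|u|^2}\int g\,d\Omega .$$

*Proof.* By evenness and the arithmetic–geometric mean inequality, the left side is at least
$$\int g(y)\prod_i\sqrt{\omega(y_i-u_i)\,\omega(y_i+u_i)}\,dy .$$
The $i$-th square root equals $\frac2\pi(\cos^2y_i-\sin^2u_i)_+$ on $[-\frac\pi2,\frac\pi2]$ and vanishes elsewhere. It is even and log-concave, and its ratio to $\omega$ is nonincreasing in $|y_i|$. After normalization, it is therefore more peaked than $\omega$.

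It remains to bound its mass. Substituting $\sin y_i=\cos u_i\sin z$, and then using Jensen's inequality with $\int\omega(z)\tan^2z\,dz=1$, we find that the mass is
$$\cos^3u_i\int\frac{\omega(z)\,dz}{\sqrt{1+\sin^2u_i\tan^2z}}\ge\frac{\cos^3u_i}{\sqrt{1+\sin^2u_i}}\ge\cos^4u_i\ge e^{-4u_i^2}.$$
The last step holds because $\tan u\le2u$ on $[0,\pi/3]$. □

**Lemma B.3.** *Let $g=e^{-\phi}1_Q$, where $\phi$ is finite, even and convex, and let $X\sim\Omega$. There is a random vector $Y\in Q$ with $\mathbb EY=0$ and $\frac14X+\frac34Y\in Q$ such that*
$$I(X;Y)+\mathbb E\,\phi\big(\tfrac14X+\tfrac34Y\big)\le-\log\int g\,d\Omega .$$

*Proof.* Define
$$\Phi(x)=\min_{w\in Q}\Big(\tfrac14\phi(w)+\tfrac23|x-w|^2\Big).$$
Let $W$ be the unique minimizer for $x=X$, and put $U=(X-W)/3$. Then $\|U\|_\infty\le\pi/3$. Given $X$, draw $Y$ from the density proportional to $g(y+U)\Omega(y)$, and set $W'=Y+U$, which lies in $Q$. By symmetry, $\mathbb EY=0$. By construction,
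$$\tfrac14X+\tfrac34Y=\tfrac14W+\tfrac34W'. \tag{5}$$

Let $\nu$ be the law of $Y$. The average over $X$ of the relative entropy of the conditional law of $Y$ from $\Omega$ is $I(X;Y)+D(\nu\|\Omega)$. Computing it from the explicit density and applying Lemma B.2 gives
$$I(X;Y)+D(\nu\|\Omega)+\mathbb E\phi(W')\le-\log\int g\,d\Omega+4\,\mathbb E|U|^2. \tag{6}$$

By (F4), we can extend the probability space by some $X'\sim\Omega$ with $\mathbb E|X'-Y|^2\le D(\nu\|\Omega)$. Use $W'$ as a competitor in $\Phi(X')$, together with the inequality $\frac23|a-b|^2\le|a|^2+2|b|^2$. Since $X$ and $X'$ have the same law,
$$\begin{aligned}\tfrac14\mathbb E\phi(W)+6\,\mathbb E|U|^2=\mathbb E\Phi(X')&\le\tfrac14\mathbb E\phi(W')+\tfrac23\mathbb E|X'-Y-U|^2\\&\le\tfrac14\mathbb E\phi(W')+D(\nu\|\Omega)+2\,\mathbb E|U|^2.\end{aligned} \tag{7}$$

When (6) and (7) are added, the terms in $U$ and $D(\nu\|\Omega)$ cancel, leaving
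$$I(X;Y)+\tfrac14\mathbb E\phi(W)+\tfrac34\mathbb E\phi(W')\le-\log\int g\,d\Omega .$$
The claim follows from (5) and the convexity of $\phi$. □

We now prove the theorem. Its statement is invariant under rescaling the coordinates, so assume that each factor of $\mu$ has entropy $\log(\pi e/2)$. Then $e^{h(\mu)-2n}=(\pi/2e)^n$. By Lemma B.1, $\int g_a\,d\mu\le\int g_a\,d\Omega$. It therefore suffices to prove
$$\int_Q\prod_ag_a\,dx\ge\Big(\frac\pi{2e}\Big)^n\prod_a\int g_a\,d\Omega. \tag{8}$$

A nonzero log-concave function agrees almost everywhere with an upper semicontinuous one. By the approximation (3) and dominated convergence, we may thus assume that $g_a=e^{-\phi_a}1_Q$ with $\phi_a$ finite, even and convex.

Draw $X\sim\Omega$, and draw $Y_1,\dots,Y_N$ from Lemma B.3, conditionally independently given $X$. Conditional independence gives
$$I(X;Y_1,\dots,Y_N)\le\sum_aI(X;Y_a).$$
Apply Lemma 2.1 to the function $\prod_ag_a(x+\frac34y_a)$ and the random vectors $X/4$ and $(Y_1,\dots,Y_N)$. Since each $\mathbb EY_a=0$,
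$$\begin{aligned}\log\int\prod_ag_a\,dx&\ge h(X)-n\log4-\sum_a\Big(I(X;Y_a)+\mathbb E\phi_a\big(\tfrac14X+\tfrac34Y_a\big)\Big)\\&\ge n\log\frac{\pi}{2e}+\sum_a\log\int g_a\,d\Omega .\end{aligned}$$
This is (8). □
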